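\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Learning with Few Rounds of Queries:\\
Monotone DNF and Horn Formulas in Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many rounds of membership queries are needed to PAC learn monotone DNF and Horn formulas under an arbitrary distribution.
The classical algorithms for both classes are sequential, and exact learning of monotone DNF on $n$ variables is known to require $\Omega(n/\log n)$ rounds.
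We show that $O(\log s/\log\log s)$ rounds suffice for PAC learning of either class, where $s$ is the number of terms or implications.
This bound does not depend on $n$, on the accuracy, or on the confidence.
The learners are proper and run in polylogarithmic time on polynomially many processors.
For monotone DNF in Valiant's original protocol, where all examples are positive, we prove a matching unconditional lower bound for $s\le n$.
The results rest on a tight bound for the parallel search problem of Karp, Upfal, and Wigderson on instances with few solutions.
\end{abstract}

\section{Introduction}

Membership queries make several natural concept classes learnable in polynomial time.
The first example, monotone DNF, appears in the paper that introduced PAC learning~\cite{valiant}, and Horn formulas followed in~\cite{afp}.
From random examples alone, both classes are as hard as general DNF~\cite{klpt}, which is intractable under a standard average-case assumption~\cite{dss}.
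The two query algorithms repeatedly shrink an example, and each step waits for the answer to the previous one.
When queries are experiments or labeling jobs that can be run in batches, the relevant cost is the number of \emph{rounds}.

For \emph{exact} learning, this waiting cannot be avoided.
Bshouty and Cleve~\cite{bc,bshouty} showed that identifying a monotone DNF on $n$ variables takes $\Omega(n/\log n)$ rounds of polynomially many membership and equivalence queries.
Their bound does not apply to a PAC learner, which may ignore terms that the distribution rarely reaches.
This leaves a question that, to our knowledge, has been open since then: \emph{can monotone DNF and Horn formulas be efficiently PAC learned, under every distribution, in polylogarithmically many rounds?}

We answer it affirmatively for both classes.
Write $s$ for the number of terms or implications of the target, and put
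\[
\rho(s):=\frac{\log s}{\log\log s}.
\]
The table compares our round bounds with the best earlier ones that we know of.
All entries refer to polynomially many queries, and the lower bounds hold for $s\le n$.
Section~\ref{sec:setup} defines the four problems.

\begin{center}
\begin{tabular}{lcc}
\hline
\textbf{Problem} & \textbf{Earlier} & \textbf{This paper}\\
\hline
finding one of at most $s$ minterms & $O(\sqrt n)$ \cite{kuw} & $\Theta(\rho(s))$\\
monotone DNF, positive examples only & $O(\sqrt n)$ \cite{kuw,valiant} & $\Theta(\rho(s))$\\
monotone DNF, labeled examples & $O(\sqrt n)$ \cite{kuw,valiant} & $O(\rho(s))$\\
Horn formulas, labeled examples & $\operatorname{poly}(n,s)$ \cite{afp} & $O(\rho(s))$\\
\hline
\end{tabular}
\end{center}

The last column is established in Theorems~\ref{thm:dnf}, \ref{thm:horn}, and~\ref{thm:lower}, whose contents are the following:
\begin{itemize}
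\item \emph{few minterms allow fast search}: in four rounds one can sharply reduce either the number of minterms below an example or the distances between them, although neither quantity is observed; see Section~\ref{sec:dnf};
\item \emph{Horn learning reduces to two searches}: one search runs over sets of positive examples and the other over sets of negative examples, and each has at most $s$ solutions; see Section~\ref{sec:horn};
\item \emph{positive-only learners cannot be faster}: there are tree-shaped formulas that reveal only one level per round, even to a learner with unlimited computation; see Section~\ref{sec:lower}.
\end{itemize}

In short, \emph{Valiant's learning problem can be solved in parallel, but not in a constant number of rounds}.

\section{Related work}

\paragraph{Parallel learning.}
Vitter and Lin~\cite{vl} introduced PAC learning in polylogarithmic parallel time.
Besides the bounds of~\cite{bc,bshouty} for formulas, a nearly linear lower bound on rounds is known for exact learning of finite automata~\cite{bdgw}.
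Assuming one-way functions, Fischlin~\cite{fischlin} constructed classes that are efficiently learnable with queries but cannot even be weakly predicted in a prescribed polynomial number of rounds.
Under that assumption there is no general method for parallelizing query learners, so a positive result must use the structure of the class.

\paragraph{Monotone DNF and Horn formulas.}
Our monotone DNF learner keeps Valiant's outline~\cite{valiant}, which is to find a minterm below each positive example.
The new part is the search.
Algorithms with few rounds were known when there are few relevant variables~\cite{damaschke}, when the terms are short~\cite{ac}, or when the distribution is uniform~\cite{feldman}.
We make none of these assumptions.
For Horn formulas, querying intersections of examples and proposing implications whose bodies are such intersections are ideas of Angluin, Frazier, and Pitt~\cite{afp}.
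Their analysis relies on processing counterexamples in order, and our two searches replace that order.

\paragraph{Parallel search.}
Karp, Upfal, and Wigderson~\cite{kuw} asked how many rounds it takes to find a maximal member of a downward closed family of subsets of $[n]$, given a membership oracle.
After complementation, this is the problem of finding a minterm.
They gave a randomized algorithm with $O(\sqrt n)$ rounds, and a lower bound of order $(n/\log n)^{1/3}$ for polynomially many queries.
Their hard instances have a superpolynomial number of solutions.
We use their basic step, which removes the longest feasible prefix of a random ordering, and give it a different analysis.
We also use random subsets at geometric densities to detect Hamming distances, a standard device~\cite{kor}.
Our lower bound follows the familiar plan of hiding a random partition and revealing one part per round; see, for example, \cite{bs,kuw}.
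The additional difficulty here is to hide \emph{every} solution while keeping the number of solutions small.

\section{Setup}\label{sec:setup}

We identify an assignment in $\{0,1\}^n$ with the set $Z\subseteq[n]$ of its true variables.
For a Boolean function $f$, the set $Z$ is \emph{positive} if $f(Z)=1$ and \emph{negative} otherwise.
The symbol $\log$ denotes the binary logarithm, and the size bound $s$ is always at least $4$.

\begin{definition}[Monotone DNF]
A \emph{minterm} of a monotone function is an inclusion-minimal positive set.
A \emph{monotone DNF of size $s$} is a monotone function with at most $s$ minterms.
We write $\M(Z)$ for the family of minterms contained in $Z$, so that $Z$ is positive exactly when $\M(Z)\ne\emptyset$.
\emph{Minterm search} is the problem of finding a member of $\M(X)$, given a positive set $X$.
\end{definition}

\begin{definition}[Horn formulas]
An \emph{implication} $A\to H$ has a body $A\subseteq[n]$ and a head $H\subseteq[n]\cup\{\bot\}$.
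A set $Z\subseteq[n]$ \emph{violates} it if $A\subseteq Z$ and $H\not\subseteq Z$.
A \emph{Horn formula of size $s$} is a list of at most $s$ implications.
Its positive sets are those that violate none of them.
\end{definition}

A conjunction of $s$ Horn clauses is the special case in which every head is a singleton.

\begin{definition}[Rounds]
An algorithm uses \emph{$R$ rounds} if it submits at most $R$ lists of sets and receives the values of $f$ on each list before choosing the next.
It is \emph{efficiently parallel} if it runs on polynomially many processors in polylogarithmic time, with a query counted as one step.
Both bounds are in terms of $n$ and $s$ and, for learners, $1/\varepsilon$ and $1/\delta$.
Randomized algorithms may draw uniform integers from finite ranges.
\end{definition}

\begin{definition}[Learners]\label{def:learners}
A learner is given $n,s,\varepsilon,\delta$ and independent examples.
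It then makes its queries and outputs a hypothesis $h$.
\begin{itemize}
\item A \emph{PAC learner} receives pairs $(X,f(X))$ with $X\sim D$.
For every target $f$ and every distribution $D$, it must achieve $D(h\ne f)\le\varepsilon$ with probability at least $1-\delta$.
\item A \emph{positive-only learner} receives examples from a distribution $D^+$ on the positive sets.
For every $f$, every $D^+$, and every distribution $D^-$ on the negative sets, it must achieve $D^+(h=0)\le\varepsilon$ and $D^-(h=1)\le\varepsilon$ with probability at least $1-\delta$.
\end{itemize}
The learner is \emph{proper} if $h$ belongs to the target class and has size $s$.
\end{definition}

\begin{remark}
Valiant's protocol~\cite{valiant}, restricted to total assignments, supplies positive examples and demands $h\le f$.
A learner in that protocol is therefore a positive-only learner.
Our monotone DNF learner satisfies $h\le f$, and our lower bound holds without this demand.
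\end{remark}

\begin{remark}\label{rem:occam}
We use Occam's razor~\cite{behw} in the following form.
Let $\mathcal H$ be a finite class that does not depend on the sample, and let $m\ge(\ln|\mathcal H|+\ln(2/\delta))/\varepsilon$.
With probability at least $1-\delta/2$, every member of $\mathcal H$ that is correct on $m$ independent examples has error at most $\varepsilon$.
Indeed, the failure probability is at most $|\mathcal H|e^{-\varepsilon m}$.
\end{remark}

The last remark describes what we leave open.

\begin{remark}
Our lower bound concerns minterm search and positive-only learners.
We do not claim that $\rho(s)$ is optimal for PAC learners that see both labels and may err on both sides.
By Remark~\ref{rem:occam}, such learners need no queries if computation is free, and they need none in polynomial time if $\mathrm P=\mathrm{NP}$.
A lower bound in that model would therefore imply $\mathrm P\ne\mathrm{NP}$.
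\end{remark}

\section{Main Results}

\subsection{Splitting the minterms}\label{sec:split}

A query does not report how many minterms a set contains.
It is nevertheless possible to produce several positive sets that have no minterm in common, and most of these sets must then contain few minterms.
Given a positive set $Z$ and \emph{blocks} $B_1,\dots,B_M\subseteq[n]$, which may overlap, write
\[
Z_I:=Z\setminus\bigcup_{i\in I}B_i,\qquad I\subseteq[M],
\]
and call $I$ \emph{removable} if $Z_I$ is positive.

\begin{lemma}[Splitting]\label{lem:split}
Let $f$ be monotone and let $\ell\ge1$.
In two rounds of at most $(M+1)^\ell$ queries each, one can deterministically find one of the following:
\begin{enumerate}
\item[\rm (a)] positive sets $Z^{(0)},\dots,Z^{(\ell)}\subseteq Z$ whose families $\M(Z^{(a)})$ are pairwise disjoint;
\item[\rm (b)] a removable $I$ such that every minterm in $\M(Z_I)$ meets exactly the blocks $B_i$ with $i\notin I$.
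\end{enumerate}
\end{lemma}

\begin{proof}
In the first round, query $Z_I$ for all $I$ with $|I|\le\ell$.
For every removable $I$ with $|I|<\ell$, this determines
\[
L(I):=\{i\notin I:\ I\cup\{i\}\text{ is removable}\}.
\]
In the second round, query $Z_{I\cup J}$ for each such $I$ and each initial segment $J$ of $L(I)$, taken in increasing order.
Each round has at most $(M+1)^\ell$ queries.

No further queries are needed.
Start with $I_0=\emptyset$, and do the following for $a=0,\dots,\ell-1$.

If $I:=I_a\cup L(I_a)$ is removable, return it.
A minterm in $\M(Z_I)$ misses the blocks indexed by $I$.
It meets every other block $B_i$, since otherwise $I_a\cup\{i\}$ would be removable.
Hence (b) holds.

Otherwise, let $J$ be the longest initial segment of $L(I_a)$ for which $I_a\cup J$ is removable, and let $i_a$ be the next element of $L(I_a)$.
Put
\[
Z^{(a)}:=Z_{I_a\cup J},\qquad I_{a+1}:=I_a\cup\{i_a\}.
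\]
The set $I_{a+1}$ is removable because $i_a\in L(I_a)$.

If all $\ell$ steps are completed, put $Z^{(\ell)}:=Z_{I_\ell}$.
For $a<\ell$, every minterm in $\M(Z^{(a)})$ meets $B_{i_a}$ by the choice of $J$, whereas all later sets $Z^{(a')}$ are disjoint from $B_{i_a}$.
Hence (a) holds.
\end{proof}

The case $\ell=1$ already gives a logarithmic bound.

\begin{proposition}[Deterministic search]\label{prop:det}
For a monotone DNF of size $s$, minterm search can be solved deterministically in $2\lfloor\log s\rfloor+2$ rounds of at most $s(n+1)$ queries each.
\end{proposition}

\begin{proof}
At stage $i=0,1,\dots$ we hold $2^i$ positive subsets of $X$ with pairwise disjoint families of minterms, starting with $X$ itself.
Apply Lemma~\ref{lem:split} to all of them at once, with $\ell=1$ and with the singletons of each set as its blocks.
If (b) occurs for some set $Z$, then a minterm in $\M(Z_I)$ contains every element of $Z_I$, so $Z_I$ is a minterm.
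Otherwise we obtain the $2^{i+1}$ sets of the next stage.
The families are disjoint and nonempty, so stage $i$ is reached only if $2^i\le s$.
\end{proof}

\subsection{Few minterms allow fast search}\label{sec:dnf}

To improve on Proposition~\ref{prop:det}, we must let $\ell$ grow.
With singleton blocks this costs about $n^\ell$ queries, so we use a much smaller number of random blocks.
Set
\begin{equation}\label{eq:params}
\ell:=3+\bigl\lceil\sqrt{\log s}\,\bigr\rceil,\qquad
\lambda:=\lceil n^{1/\ell}\rceil,\qquad
K:=\lceil16\lambda\ell\ln(2s^2)\rceil.
\end{equation}
The search maintains a positive set $Z$, initially $X$, and repeats the following \emph{phase} of four rounds.
\begin{enumerate}
\item Query $Z\setminus\{v\}$ for all $v\in Z$.
Let the \emph{core} $C$ be the set of those $v$ for which the answer is $0$.
Equivalently, $C$ is the intersection of the minterms in $\M(Z)$.
\item Order $Z\setminus C$ uniformly at random, and query $Z$ with each prefix deleted.
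Let $Z'$ be $Z$ minus the longest prefix whose deletion leaves a positive set.
If $Z'=C$, output $C$ and stop.
\item For each $j=1,\dots,\lceil\log(2n)\rceil$, draw $K$ independent blocks, each containing every element of $Z\setminus C$ independently with probability $2^{-j}$.
Apply Lemma~\ref{lem:split} to $Z'$ and all of these blocks.
In case (a), replace $Z$ by one of the $\ell+1$ sets, chosen uniformly at random.
In case (b), replace $Z$ by $Z'_I$.
\end{enumerate}

\begin{theorem}\label{thm:dnf}
For monotone DNF of size $s$ on $n$ variables, there are efficiently parallel randomized algorithms with the following guarantees.
\begin{enumerate}
\item[\rm (i)] Given $s$ and a positive set $X$, the first uses $O(\rho(s))$ rounds and
\[
n\cdot2^{O(\sqrt{\log s}\,\log\log(ns))}=n\cdot(ns)^{o(1)}
\]
queries in total.
It returns a member of $\M(X)$ with probability at least $1/2$, and reports failure otherwise.
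\item[\rm (ii)] The second is a proper learner in both senses of Definition~\ref{def:learners}.
It uses $\lceil(s+\ln(2/\delta))/\varepsilon\rceil$ examples and $O(\rho(s))$ rounds, and its hypothesis always satisfies $h\le f$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Two quantities govern a phase: the largest distance $r$ between the remaining minterms, and the largest number $k$ of elements that one of them has outside the core.
If $k$ is much larger than $r$, then Step~2 discards most minterms.
If not, the random blocks distinguish all pairs of minterms at distance at least $r/\lambda$.
Step~3 then either discards most minterms, in case (a), or divides $r$ by $\lambda$, in case (b).
The latter can happen only $\ell$ times.
When $s$ is polynomial in $n$, the search makes $n^{1+o(1)}$ queries, which is close to the $n$ queries of sequential deletion.

Appendix~\ref{app:dnf} contains the proof.

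\subsection{Horn learning reduces to two searches}\label{sec:horn}

A Horn formula is not monotone, since deleting a variable can repair one violation and create another.
We recover monotonicity by searching over sets of \emph{examples}.
Let $\mathcal P$ and $\mathcal N$ be the sets of positive and negative examples in the sample, and use the convention $\bigcap\emptyset=[n]$.
The learner performs the following steps for all $X\in\mathcal N$ at once.
\begin{enumerate}
\item Find an inclusion-maximal $\mathcal S(X)\subseteq\mathcal P$ such that
\[
X^*:=X\cap\bigcap\mathcal S(X)
\]
is negative.
Then form the group $\mathcal G(X):=\{Y^*:\ Y\in\mathcal N,\ \mathcal S(Y)=\mathcal S(X)\}$.
\item Find an inclusion-maximal $\mathcal R(X)\subseteq\mathcal G(X)$ such that
\[
X^*\cap G\cap\bigcap\mathcal R(X)\ \text{ is negative for at least one }G\in\mathcal G(X).
\]
\item Output the implication with body $\bigcap\mathcal R(X)$.
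Its head is $\bigcap\mathcal S(X)$ if $\mathcal S(X)\ne\emptyset$, and $\{\bot\}$ otherwise.
\end{enumerate}

\begin{theorem}\label{thm:horn}
Let the target be a Horn formula of size $s$.
For every sample, the procedure above has the following properties.
\begin{enumerate}
\item[\rm (i)] Each search in Steps~1 and~2 is an instance of minterm search for a monotone DNF of size $s$.
\item[\rm (ii)] Whichever maximal families are found, the output consists of at most $s$ distinct implications and is correct on the whole sample.
\end{enumerate}
Consequently, Horn formulas of size $s$ have a proper, efficiently parallel PAC learner that uses $O((ns+\log(1/\delta))/\varepsilon)$ examples and $O(\rho(s))$ rounds.
\end{theorem}

Intersecting with a positive example never creates a violation, so the first search is monotone.
That search also ensures that all implications violated within one group have their bodies in the same positive examples, so they can share a head.
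In the second search, the extra set $G$ supplies a violation whenever a relevant body is present.
The test then depends only on which bodies the intersection contains, and it is again monotone.

The details are in Appendix~\ref{app:horn}.
If Proposition~\ref{prop:det} is used for the searches, both of our learners become deterministic and take $O(\log s)$ rounds.

\subsection{Positive-only learners cannot be faster}\label{sec:lower}

Fix $c\ge1$, let $n\ge s$ with $s$ large, and set
\begin{equation}\label{eq:tree}
b:=\lceil\log^2s\rceil,\qquad
\kappa:=b\,\lceil n^{(c+3)/b}\rceil,\qquad
d:=\lfloor\rho(s)/5\rfloor.
\end{equation}
Take the complete $b$-ary tree with its root at depth $0$ and its leaves at depth $d$.
Give each node $u$ of depth $j$ a \emph{label} $S_u\subseteq[n]$ of size $\kappa^{d-j}$.
The labels are chosen uniformly at random subject to being pairwise disjoint.
The \emph{tree formula} $f$ has one minterm for each leaf, namely the union of the labels on the path from the root to that leaf.

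\begin{theorem}\label{thm:lower}
For every $c\ge1$ there is $s_0$ such that the following holds for monotone DNF of size $s$ on $n\ge s\ge s_0$ variables, with no restriction on computation.
\begin{enumerate}
\item[\rm (i)] An algorithm that solves minterm search with probability at least $1/2$, using at most $n^c$ queries per round, needs at least $\rho(s)/6$ rounds.
\item[\rm (ii)] A positive-only learner for $\varepsilon=\delta=1/4$, using at most $n^c$ examples and at most $n^c$ queries per round, needs at least $\rho(s)/6$ rounds.
\end{enumerate}
Consequently, for $s\le n$ and polynomially many queries and examples, both problems have round complexity
\[
\Theta\!\left(\frac{\log s}{\log\log s}\right).
\]
\end{theorem}

A query can detect structure below a node only if it keeps the label of that node and damages the labels of all its children.
The label of a node is much larger than those of its children together, so this is very unlikely until the label has been located.
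Each round therefore exposes only one level.
Meanwhile, deleting all leaf variables gives a negative set that the learner cannot distinguish from a fresh positive example.

We prove the theorem in Appendix~\ref{app:lower}.

\begin{thebibliography}{99}

\bibitem{ac}
D.~Angluin and J.~Chen.
Learning a hidden hypergraph.
\emph{Journal of Machine Learning Research} 7 (2006), 2215--2236.

\bibitem{afp}
D.~Angluin, M.~Frazier, and L.~Pitt.
Learning conjunctions of Horn clauses.
\emph{Machine Learning} 9 (1992), 147--164.

\bibitem{bdgw}
J.~L. Balc\'azar, J.~D\'iaz, R.~Gavald\`a, and O.~Watanabe.
An optimal parallel algorithm for learning DFA.
In \emph{COLT} (1994), 208--217.

\bibitem{bs}
E.~Balkanski and Y.~Singer.
The adaptive complexity of maximizing a submodular function.
In \emph{STOC} (2018).

\bibitem{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters} 24 (1987), 377--380.

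\bibitem{bshouty}
N.~H. Bshouty.
Exact learning of formulas in parallel.
\emph{Machine Learning} 26 (1997), 25--41.

\bibitem{bc}
N.~H. Bshouty and R.~Cleve.
On the exact learning of formulas in parallel.
In \emph{FOCS} (1992).

\bibitem{damaschke}
P.~Damaschke.
Parallel attribute-efficient learning of monotone Boolean functions.
In \emph{SWAT} (2000).

\bibitem{dss}
A.~Daniely and S.~Shalev-Shwartz.
Complexity theoretic limitations on learning DNF's.
In \emph{COLT} (2016).

\bibitem{feldman}
V.~Feldman.
Attribute-efficient and non-adaptive learning of parities and DNF expressions.
\emph{Journal of Machine Learning Research} 8 (2007), 1431--1460.

\bibitem{fischlin}
M.~Fischlin.
Cryptographic limitations on parallelizing membership and equivalence queries with applications to random-self-reductions.
\emph{Theoretical Computer Science} 268 (2001), 199--219.

\bibitem{kuw}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
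The complexity of parallel search.
\emph{Journal of Computer and System Sciences} 36 (1988), 225--253.

\bibitem{klpt}
M.~Kearns, M.~Li, L.~Pitt, and L.~G. Valiant.
On the learnability of Boolean formulae.
In \emph{STOC} (1987).

\bibitem{kor}
E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani.
Efficient search for approximate nearest neighbor in high dimensional spaces.
\emph{SIAM Journal on Computing} 30 (2000), 457--474.

\bibitem{valiant}
L.~G. Valiant.
A theory of the learnable.
\emph{Communications of the ACM} 27 (1984), 1134--1142.

\bibitem{vl}
J.~S. Vitter and J.-H. Lin.
Learning in parallel.
\emph{Information and Computation} 96 (1992), 179--202.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:dnf}}\label{app:dnf}

In the next two lemmas, we fix a phase that starts from a set $Z$ with $|\M(Z)|\ge2$ and core $C$.
Put
\[
r:=\max_{T,T'\in\M(Z)}|T\setminus T'|,\qquad
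k:=\max_{T\in\M(Z)}|T\setminus C|.
\]
We call $r$ the \emph{diameter}.
Every minterm in $\M(Z)$ contains $C$, so $1\le r\le k\le n$.

\begin{lemma}[Deleting a random prefix]\label{lem:prefix}
The set $Z'$ of Step~2 satisfies $\E|\M(Z')|\le(r/k)\,|\M(Z)|$.
\end{lemma}

\begin{proof}
Fix $T\in\M(Z)$ and let $a:=|T\setminus C|$.
Every $T'\in\M(Z)$ satisfies $|T'\setminus C|\le|T'\setminus T|+|T\setminus C|$, and hence $k\le a+r$.

For each $v\in T\setminus C$, choose $T_v\in\M(Z)$ with $v\notin T_v$.
This is possible because $v$ is not in the core.
Let $E_v$ be the event that $v$ comes first among the elements of $(T\cup T_v)\setminus C$.
That set has at most $a+r$ elements, so $\Prob(E_v)\ge1/(a+r)$.
The events $E_v$ are disjoint, since $E_v$ implies that $v$ comes first in $T\setminus C$.

On $E_v$, the prefix ending in $v$ is disjoint from $T_v$, so deleting it leaves a positive set.
Thus $v\notin Z'$, and $T\notin\M(Z')$.
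It follows that
\[
\Prob\bigl(T\in\M(Z')\bigr)\le1-\frac a{a+r}=\frac r{a+r}\le\frac rk.
\]
Summing over $T$ proves the lemma.
\end{proof}

\begin{lemma}[Random blocks separate distant minterms]\label{lem:blocks}
Suppose that $k<\ell r$.
With probability at least $1/2$, the blocks of Step~3 have the following property: for all $T,T'\in\M(Z)$ with $|T\setminus T'|\ge r/\lambda$, some block meets $T$ and misses $T'$.
\end{lemma}

\begin{proof}
Consider the $K$ blocks with $j=\lceil\log(2k)\rceil$.
Their density $p=2^{-j}$ satisfies $1/(4k)<p\le1/(2k)$.
Fix $T,T'$ with $w:=|T\setminus T'|\ge r/\lambda$.
Then $w\le k$, so $pw\le1/2$.

One such block misses $T'$ with probability $(1-p)^{|T'\setminus C|}\ge1-pk\ge1/2$.
Independently, it meets $T\setminus T'\subseteq Z\setminus C$ with probability $1-(1-p)^w\ge pw/2$.
Both events occur with probability at least
\[
\frac{pw}4\ge\frac w{16k}\ge\frac1{16\lambda\ell}.
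\]
By a union bound over the ordered pairs and by~\eqref{eq:params}, the property fails with probability at most $s^2\exp(-K/(16\lambda\ell))\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
\emph{Proof of (i).}
Any output is correct.
Indeed, if the core is positive, then it contains a minterm in $\M(Z)$ and is also contained in that minterm.
Conversely, if a phase starts with $|\M(Z)|=1$, then its core is that minterm and the search stops in Step~2.

Call a phase \emph{active} if it starts with $|\M(Z)|\ge2$.
Call an active phase \emph{successful} if at least one of the following holds at its end:
\begin{enumerate}
\item[(S1)] at most $2|\M(Z)|/\ell$ minterms remain;
\item[(S2)] the diameter of the remaining minterms is less than $r/\lambda$.
\end{enumerate}
We claim that, given the past, an active phase is successful with probability at least $1/4$.

If $k\ge\ell r$, then Lemma~\ref{lem:prefix} and Markov's inequality give (S1) with probability at least $1/2$, since Step~3 can only discard further minterms.

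Now let $k<\ell r$.
With probability at least $1/2$, the blocks have the property in Lemma~\ref{lem:blocks}.
Condition on such blocks and on $Z'$.
In case (b), all remaining minterms meet the same blocks, so (S2) holds.
In case (a), the expected number of minterms in the chosen set is at most $|\M(Z)|/(\ell+1)$, so (S1) holds with probability at least $1/2$.
This proves the claim.

Neither the number of minterms nor the diameter ever increases.
At least one minterm always remains, so (S1) occurs at most $\log s/\log(\ell/2)$ times.
After $\ell$ occurrences of (S2), the diameter is less than $n/\lambda^\ell\le1$, and no later phase is active.
The number of successful phases is therefore at most
\[
N:=\left\lfloor\frac{\log s}{\log(\ell/2)}\right\rfloor+\ell=O(\rho(s)).
\]
Here we used $\log(\ell/2)\ge\max\{1,\tfrac12\log\log s-1\}\ge\tfrac14\log\log s$.
By the claim, the expected number of active phases is at most $4N$.
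We stop after $8N+1$ phases and report failure if nothing has been output.
By Markov's inequality, this happens with probability at most $1/2$.

Steps~1 and~2 make at most $n$ queries each.
Step~3 uses $M=K\lceil\log(2n)\rceil$ blocks.
Since $\lambda\le2n^{1/\ell}$, each of its two rounds has at most
\[
(M+1)^\ell\le n\cdot\bigl(O(\ell\,\log s\,\log(2n))\bigr)^\ell
=n\cdot2^{O(\sqrt{\log s}\,\log\log(ns))}
\]
queries.
Multiplying by the number of rounds does not change the form of this bound.

Between rounds, the algorithm draws a random ordering and random blocks, forms polynomially many unions, and performs the $\ell$ steps in the proof of Lemma~\ref{lem:split}.
Each of those steps looks up a list of answers and finds its first zero.
All of these operations take polylogarithmic time on polynomially many processors.

\medskip\noindent
\emph{Proof of (ii).}
Take $m=\lceil(s+\ln(2/\delta))/\varepsilon\rceil$ examples.
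For each positive example, run $\lceil\log(2m/\delta)\rceil$ independent copies of the search, all in the same rounds.
Let $h$ be the disjunction of the minterms found.
Then $h\le f$, and $h$ has size $s$.
With probability at least $1-\delta/2$, some copy succeeds for every positive example, and then $h$ is correct on the whole sample.

The hypothesis belongs to the class of disjunctions of minterms of $f$, which has at most $2^s$ members.
By Remark~\ref{rem:occam}, its error under $D$, or under $D^+$ in the positive-only model, is at most $\varepsilon$ with overall probability at least $1-\delta$.
Its error under any $D^-$ is zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:horn}}\label{app:horn}

Let $A_j\to H_j$ be the implications of the target, and let $V(Z)$ be the set of indices of those that $Z$ violates.

\begin{lemma}[Violations of an intersection]\label{lem:intersection}
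For sets $Z_1,\dots,Z_t$ with $t\ge1$, we have $j\in V(Z_1\cap\dots\cap Z_t)$ if and only if $A_j\subseteq Z_i$ for all $i$ and $j\in V(Z_i)$ for some $i$.
\end{lemma}

\begin{proof}
The intersection contains $A_j$ exactly when every $Z_i$ does.
It fails to contain $H_j$ exactly when some $Z_i$ fails to.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
\emph{Proof of (i).}
Let $E$ be a finite set with subsets $E_1,\dots,E_t$, where $1\le t\le s$.
Call $I\subseteq E$ \emph{feasible} if $I\subseteq E_i$ for some $i$.
Define $g(Z)=1$ if and only if $E\setminus Z$ is feasible.
Then $g$ is a monotone DNF of size $s$ with $g(E)=1$, and its minterms are the complements of the maximal feasible sets.
Moreover, every maximal feasible set is one of the $E_i$.
It thus suffices to show that the conditions in both steps have this form.

Fix $X\in\mathcal N$, and put $\mathcal P_j:=\{P\in\mathcal P:A_j\subseteq P\}$.
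Positive examples violate nothing.
Hence Lemma~\ref{lem:intersection} gives, for every $\mathcal S\subseteq\mathcal P$,
\begin{equation}\label{eq:first}
V\Bigl(X\cap\bigcap\mathcal S\Bigr)=\{j\in V(X):\ \mathcal S\subseteq\mathcal P_j\}.
\end{equation}
So $\mathcal S$ is feasible in Step~1 exactly when $\mathcal S\subseteq\mathcal P_j$ for some $j$ in the nonempty set $V(X)$.

For Step~2, write $\mathcal G:=\mathcal G(X)$, note that $X^*\in\mathcal G$, and put
\[
J:=\bigcup_{G\in\mathcal G}V(G),\qquad
\mathcal G_j:=\{G\in\mathcal G:A_j\subseteq G\}.
\]
We claim that
\begin{equation}\label{eq:second}
\mathcal R\subseteq\mathcal G\text{ is feasible in Step 2}
\iff
\mathcal R\subseteq\mathcal G_j\text{ for some }j\in J\text{ with }A_j\subseteq X^*.
\end{equation}
Suppose that $X^*\cap G\cap\bigcap\mathcal R$ violates implication $j$.
All sets in this intersection belong to $\mathcal G$.
By Lemma~\ref{lem:intersection}, all of them contain $A_j$ and one of them violates $j$, which gives the right-hand side.
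Conversely, given $j$ as on the right-hand side, choose $G\in\mathcal G$ with $j\in V(G)$.
The same lemma shows that $X^*\cap G\cap\bigcap\mathcal R$ violates $j$.
This proves~\eqref{eq:second}.
At least one index qualifies on the right-hand side, because $V(X^*)\ne\emptyset$.

\medskip\noindent
\emph{Proof of (ii).}
Let $Y\in\mathcal N$ and $j\in V(Y^*)$.
By~\eqref{eq:first}, the family $\mathcal P_j$ is feasible for $Y$ and contains $\mathcal S(Y)$.
Since $\mathcal S(Y)$ is maximal,
\begin{equation}\label{eq:same}
\mathcal P_j=\mathcal S(Y)\qquad\text{for all }j\in V(Y^*).
\end{equation}
Now fix $X\in\mathcal N$.
By~\eqref{eq:second} and maximality, $\mathcal R(X)=\mathcal G_j$ for some $j\in J$ with $A_j\subseteq X^*$.
This index lies in $V(Y^*)$ for some $Y$ with $\mathcal S(Y)=\mathcal S(X)$.
Together with~\eqref{eq:same}, this gives
\begin{equation}\label{eq:determined}
\mathcal S(X)=\mathcal P_j,\qquad
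\mathcal R(X)=\{Y^*:\ Y\in\mathcal N,\ \mathcal S(Y)=\mathcal P_j,\ A_j\subseteq Y^*\}.
\end{equation}
The right-hand sides depend on $X$ only through $j$.
Hence at most $s$ distinct implications are output.

Let $A\to H$ be the implication output for $X$.
Since $X^*\in\mathcal R(X)$, we have
\[
A_j\subseteq A\subseteq X^*\subseteq X.
\]
We check that $X$ violates $A\to H$.
This is clear if $H=\{\bot\}$.
Otherwise $H=\bigcap\mathcal S(X)$ is positive by Lemma~\ref{lem:intersection}, while $X\cap H=X^*$ is negative.
Thus $H\not\subseteq X$.

Next, we check that no $P\in\mathcal P$ violates $A\to H$.
If $A\subseteq P$, then $A_j\subseteq P$, so $P\in\mathcal S(X)$ by~\eqref{eq:determined}.
In particular $\mathcal S(X)\ne\emptyset$, and $H=\bigcap\mathcal S(X)\subseteq P$.
The output is therefore correct on the whole sample.

\medskip\noindent
\emph{The learner.}
At most $2^{(2n+1)s}$ functions are Horn formulas of size $s$, since shorter lists can be padded with $\emptyset\to\emptyset$.
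Take $m=\lceil((2n+1)s+\ln(2/\delta))/\varepsilon\rceil$ examples.
There are at most $2m$ searches, each over a ground set of size at most $m$.
A search over the empty ground set is trivial.
Solve each of the others with $\lceil\log(4m/\delta)\rceil$ parallel copies of the algorithm in Theorem~\ref{thm:dnf}(i), and output the empty formula if some search fails in all its copies.
This happens with probability at most $\delta/2$.

A feasibility test costs one membership query in Step~1, and at most $m$ simultaneous queries in Step~2.
Each step therefore takes $O(\rho(s))$ rounds and polynomially many queries.
Forming the groups and removing duplicate implications can be done by sorting, so the learner is efficiently parallel.
Part~(ii) and Remark~\ref{rem:occam} give error at most $\varepsilon$ with probability at least $1-\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

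In this appendix, $o(1)$ refers to $s\to\infty$ with $c$ fixed, uniformly in $n\ge s$.
Let $L:=b^d$ be the number of leaves, and let $t$ be the total size of the labels.
Since $\kappa\ge2b$, we have $t=\sum_{j=0}^db^j\kappa^{d-j}\le2\kappa^d$.
By~\eqref{eq:tree},
\[
\kappa\le2b\,n^{(c+3)/b},\qquad
\log(2b^2)=(4+o(1))\log\log s,\qquad
\frac db\le\frac1{\log s}.
\]
Therefore
\begin{equation}\label{eq:gamma}
\gamma:=\frac{Lt}n\le\frac{2\,(2b^2)^d\,n^{(c+3)d/b}}n\le n^{-1/5+o(1)}=o(1).
\end{equation}
Similarly, $L\le s^{2/5+o(1)}$.
For large $s$, the labels thus fit into $[n]$, the tree formula has size $s$, and $d\ge\rho(s)/6$.

For $0\le j\le d$, define the \emph{truncation} $f_j$ by setting $f_j(Z)=1$ if $Z$ contains all labels on some path from the root to depth $j$.
Then $f=f_d\le f_j$, and $f_j$ depends only on the labels of depth at most $j$.

\begin{lemma}[One level hides the rest]\label{lem:mask}
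Let $0\le j<d$ and $Z\subseteq[n]$.
Conditionally on any values of the labels of depth less than $j$,
\[
\Prob\bigl(f(Z)\ne f_j(Z)\bigr)\le n^{-(c+2)}.
\]
\end{lemma}

\begin{proof}
Suppose that $f_j(Z)=1$ and $f(Z)=0$.
Take a path to depth $j$ whose labels lie in $Z$, and extend it downwards through labels contained in $Z$ for as long as possible.
The path cannot reach a leaf.
It therefore ends at an internal node $u$ of depth at least $j$ such that
\begin{equation}\label{eq:stuck}
S_u\subseteq Z\qquad\text{and}\qquad S_v\not\subseteq Z\ \text{ for all $b$ children $v$ of $u$}.
\end{equation}

Fix an internal node $u$ of depth at least $j$, and condition further on the union $U$ of $S_u$ and the labels of its children.
By symmetry, $U\setminus S_u$ is then a uniformly random subset of $U$ of relative size $b/(\kappa+b)$.
Event~\eqref{eq:stuck} requires that the fixed set $U\setminus Z$ have at least $b$ elements, all of which lie in $U\setminus S_u$.
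Any $b$ fixed elements of $U$ all lie in $U\setminus S_u$ with probability at most
\[
\Bigl(\frac b{\kappa+b}\Bigr)^b\le\Bigl(\frac b\kappa\Bigr)^b\le n^{-(c+3)}.
\]
A union bound over the fewer than $n$ internal nodes completes the proof.
\end{proof}

The leaf labels are singletons.
Let $W_f$ be their union, so that $|W_f|=L$.

\begin{lemma}[The leaves stay hidden]\label{lem:hidden}
Let $Q$ be the output of a randomized algorithm that queries the random tree formula in at most $d$ rounds of at most $2n^c$ queries each.
Let $W$ be a uniformly random $L$-element subset of $[n]$, independent of everything else.
Then the total variation distance between $(Q,W_f)$ and $(Q,W)$ is at most $\gamma+4/n$.
\end{lemma}

\begin{proof}
We may assume that the algorithm respects its budgets whatever answers it receives.
Number the rounds $0,\dots,d-1$.
Consider an \emph{ideal run}, with the same internal randomness, in which round $j$ is answered by $f_j$.
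Let $\widetilde Q$ be its output.

The queries in round $j$ of the ideal run depend only on the internal randomness and on the labels of depth less than $j$.
By Lemma~\ref{lem:mask}, some ideal answer differs from the value of $f$ with probability at most $d\cdot2n^c\cdot n^{-(c+2)}\le2/n$.
If none does, the ideal and real runs coincide.
Hence $\Prob(Q\ne\widetilde Q)\le2/n$.

The internal randomness and the labels of the internal nodes determine $\widetilde Q$.
Given these data, $W_f$ has the law of $W$ conditioned on avoiding those labels.
The set $W$ meets them with probability at most $Lt/n=\gamma$.
So $(\widetilde Q,W_f)$ and $(\widetilde Q,W)$ are at distance at most $\gamma$, and the triangle inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Proof of (i).}
Run a search algorithm with at most $d$ rounds on the random tree formula, starting from $X=[n]$.
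If its output $Q$ is a minterm, then $|Q|\le t$ and $Q\cap W_f\ne\emptyset$.
With $W$ in place of $W_f$, this event has probability at most $\gamma$.
By Lemma~\ref{lem:hidden} and~\eqref{eq:gamma}, the algorithm succeeds with probability at most $2\gamma+4/n=o(1)$.
Its success probability is thus less than $1/2$ on some fixed tree formula.

\medskip\noindent
\emph{Proof of (ii).}
Suppose that a positive-only learner as in the statement uses at most $d-1$ rounds.
For a fixed tree formula $f$, let $D^+$ be the law of $[n]\setminus W$ conditioned on being positive.
The conditioning event has probability at least $1-\gamma$, since it occurs whenever $W$ avoids all labels.
Let $D^-$ be the point mass at $[n]\setminus W_f$.
This set is negative because every minterm contains a leaf variable.

We simulate the examples by one additional round.
Put $q:=\lfloor n^c\rfloor$, and query $2q$ independent copies of $[n]\setminus W$.
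If fewer than $q$ of them are positive, output $h\equiv0$.
By Markov's inequality, this has probability at most $2\gamma$.
Otherwise, give the first $q$ positive ones to the learner, run it, and output its hypothesis $h$.
Conditionally on this case and on $f$, the examples are independent with law $D^+$.

For every fixed $f$, the learner's guarantee under $D^-$ gives
\[
\Prob\bigl(h([n]\setminus W_f)=1\bigr)\le\frac14.
\]
For a fresh $W$, its guarantee under $D^+$ gives
\[
\Prob\bigl(h([n]\setminus W)=1\bigr)\ge(1-2\gamma)\cdot\frac34\cdot\frac34\cdot(1-\gamma)=\frac9{16}-o(1).
\]
Both bounds persist after averaging over $f$.
The simulation uses at most $d$ rounds of at most $2n^c$ queries, so by Lemma~\ref{lem:hidden} the two averaged probabilities differ by at most $\gamma+4/n=o(1)$.
This is a contradiction for large $s$.
The learner therefore needs at least $d\ge\rho(s)/6$ rounds.

The matching upper bounds are those of Theorem~\ref{thm:dnf}.
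\end{proof}

\end{document}
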